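# Ties on a Line: Tight Lower Bounds for House Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

In house allocation, each of $n$ agents receives one of $m>n$ houses. Hosseini, Roy and Sethia (2025) minimize the number of envious agents in polynomial time for strict single-peaked rankings. They ask for extensions to ties and to other measures of envy. We determine how far ties can be admitted.

Let $t$ be the largest size of an indifference class that is neither first nor last in its ranking. On a given single-peaked axis, we minimize the number of envious agents in time $2^{O(t)}\mathrm{poly}(m)$. Under the Exponential Time Hypothesis this dependence on $t$ is optimal, and polynomial time ends at $t=\Theta(\log m)$. For unbounded $t$ the problem is NP-hard, even with three indifference classes per agent.

On the same three-class domain, maximum envy and total envy are NP-hard to approximate within $n^{1-\varepsilon}$. The exponent is matched in polynomial time for maximum envy and, up to $\varepsilon$, in quasi-polynomial time for total envy. Finally, reducing the number of envious agents with $q$ reallocations is W[1]-hard in $q$, even for strict single-peaked rankings.

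## 1 Introduction

When houses outnumber agents, a planner can reduce envy by leaving contested houses empty. Whether envy can be removed altogether is decidable in polynomial time, even with ties (Gan et al., 2019). When it cannot, three objectives are standard: the number of envious agents ($\mathsf{Envy}$), the largest number of agents that one agent envies ($\mathsf{MaxEnvy}$), and the number of envious pairs ($\mathsf{TotalEnvy}$).

Minimizing $\mathsf{Envy}$ is NP-hard (Kamiyama et al., 2021). Hosseini, Roy and Sethia (2025), henceforth HRS, offer two ways around this.

- The first improves a given allocation by moving at most $q$ agents. It is fixed-parameter tractable in $q+d$, where $d$ is the maximum degree of the preference graph.
- The second assumes strict single-peaked or single-dipped rankings. There they minimize $\mathsf{Envy}$, and decide whether the minimum is compatible with Pareto optimality, in polynomial time.

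Strictness is a demanding assumption. An applicant may well report only a preferred building, a wider acceptable stretch of the street, and everything else. HRS ask whether their algorithms extend to ties and to the other objectives. We show that reports of this three-class form already make all three objectives intractable.

### 1.1 Our Contributions

A ranking with ties is *single-peaked* if the houses at least as good as any given house form an interval of the axis. The axis is part of the input. The *tie width* $t$ is the largest size of an indifference class that is neither first nor last in its ranking.

**A Threshold for Ties.** With at most three classes per agent, deciding whether $\mathsf{Envy}\le k$ is achievable is NP-complete and W[2]-hard in $k$ (Theorem 3.1). We also give a $2^{O(t)}\mathrm{poly}(m)$ algorithm for all single-peaked instances (Theorem 4.1). It covers strict rankings, arbitrary plateaus at the top, and interval approvals. Under the Exponential Time Hypothesis (ETH), the exponent cannot be $o(t)$, and superlogarithmic tie width admits no polynomial algorithm. Under the Strong ETH (SETH), trying all sets of $k$ envious agents is optimal up to a fixed polynomial factor.

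**Other Measures of Envy.** On the three-class domain, it is NP-hard to tell whether every agent can be made to envy at most one other, or some agent must envy $n^{1-\varepsilon}$ others. A gap of $n^{1-\varepsilon}$ also holds for $\mathsf{TotalEnvy}$ (Theorem 3.2). The exponent $1$ is the right one: $\mathsf{MaxEnvy}$ has a polynomial-time $n$-approximation, and on single-peaked instances $\mathsf{TotalEnvy}$ has a quasi-polynomial-time $n^{1+\varepsilon}$-approximation. The latter follows from a quasi-polynomial-time $n^{\varepsilon}$-approximation for $\mathsf{Envy}$ (Theorem 4.3).

**What Survives Arbitrary Ties.** Minimizing $\mathsf{Envy}$ stays polynomial for single-dipped rankings (Theorem 4.6). Compatibility with Pareto optimality stays polynomial on both domains (Theorem 4.7), although the minimum itself is NP-hard to compute on the single-peaked one.

**Bounded Reallocations.** Single-peakedness cannot replace the degree bound in the refinement algorithm of HRS. Refinement is NP-hard and W[1]-hard in $q$ even for strict rankings given by distances on a line (Theorem 5.1).

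### 1.2 Additional Related Work

Madathil et al. (2025) prove, without a single-peakedness restriction, that minimizing $\mathsf{Envy}$ is W[1]-hard in $k$. They also prove that deciding $\mathsf{MaxEnvy}\le1$ is NP-hard, which excludes ratios below $2$, and they leave the complexity of $\mathsf{TotalEnvy}$ open. Theorems 3.1 and 3.2 go beyond these bounds inside the single-peaked domain. The same authors solve instances in which each agent approves a prefix or a suffix of the axis. For $\mathsf{Envy}$, Theorem 4.1 extends this to all intervals. The $n^{1-\gamma}$ hardness of Kamiyama et al. (2021) assumes the Small Set Expansion Hypothesis and concerns *maximizing* the number of envy-free agents, which is a different approximation problem.

Our notion of single-peakedness with ties is the one studied by Lackner (2014). We borrow the following techniques.

- The interval recurrence in Lemma 4.2 adapts that of Baptiste (2006); see also Chrobak et al. (2014).
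- Theorem 4.3 follows the recursive greedy scheme of Chekuri and Pál (2005), with the locally greedy analysis of Fisher et al. (1978).
- The passage from satisfiability to set cover in Theorem 3.1(b) is due to Pătraşcu and Williams (2010).

## 2 Preliminaries

There is a set $N$ of $n$ agents and a set $H=[m]$ of houses, numbered along the axis, with $m>n$. All intervals are intervals of integers. Each agent has a complete weak order on $H$, that is, an ordered partition of $H$ into *classes*. Her *upper sets* are the unions of her first $j$ classes, for $j\ge1$.

An instance is *single-peaked* if every upper set is an interval. It is *single-dipped* if every upper set is the union of a prefix and a suffix. For strict rankings these are the usual notions. If no ranking has more than two classes, the tie width is $0$.

**Allocations and Fairness.** An allocation is an injection $A:N\to H$. Let $\mathsf{envy}_i(A)=|\{j:A(j)\succ_i A(i)\}|$. Then $\mathsf{Envy}(A)$ counts the agents for whom this number is positive, $\mathsf{MaxEnvy}(A)$ is its maximum, and $\mathsf{TotalEnvy}(A)$ is its sum.

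For nonempty $S\subseteq H$, let $R_i(S)$ be the smallest upper set of $i$ that meets $S$. Thus $R_i(S)\cap S$ consists of her favorite houses in $S$. Let $\nu(S)$ be the largest size of a matching that gives each matched agent $i$ a house of $R_i(S)\cap S$.

**Lemma 2.1.** *The minimum of $\mathsf{Envy}$ is $n-\max_{|S|\ge n}\nu(S)$, and the maximum is attained with $|S|=n$.*

*Proof.* The envy-free agents of $A$ form such a matching for $S=A(N)$. Conversely, given a matching for $S$, place the unmatched agents in unused houses of $S$. No matched agent is envious. ∎

**Observation 2.2.** *A family of intervals has distinct representatives in $S$ if and only if every interval $J$ contains at most $|S\cap J|$ of its members.*

This is Hall's theorem, since the union of a subfamily splits into disjoint intervals.

**Observation 2.3.** *An allocation with $\mathsf{Envy}\le k$, if one exists, can be found in time $\binom nk\mathrm{poly}(m)$. Hence $\mathsf{Envy}$ can be minimized in time $2^n\mathrm{poly}(m)$.*

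Indeed, make each set of $k$ agents completely indifferent in turn, and run the algorithm of Gan et al. (2019).

**Efficiency.** An allocation is *Pareto optimal* if no allocation makes some agent better off and none worse off.

**Complexity.** ETH implies that 3-SAT with $V$ variables and $s$ clauses has no $2^{o(V+s)}$ algorithm (Impagliazzo et al., 2001). SETH states that there is no $\delta>0$ such that SAT of every fixed clause width is solvable in time $2^{(1-\delta)V}\mathrm{poly}(V)$. Set Cover is W[2]-hard in the solution size. Multicolored Clique is NP-hard and W[1]-hard in the number of colors (see Cygan et al., 2015).

## 3 Single-Peaked Preferences with Ties: Lower Bounds

Both theorems of this section concern single-peaked instances with at most three classes per agent.

**Theorem 3.1.** *Consider deciding whether some allocation has $\mathsf{Envy}\le k$.*

*(a) The problem is NP-complete. Under ETH it has no $2^{o(m)}$ algorithm, and hence no $2^{o(t)}\mathrm{poly}(m)$ algorithm. Under ETH it also has no polynomial algorithm on instances with $t\le\tau(m)$, for any $\tau(m)=\omega(\log m)$ computable in time $\mathrm{poly}(m)$.*

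*(b) The problem is W[2]-hard in $k$. Under SETH it has no $O(m^{k-\varepsilon})$ algorithm for any fixed $k\ge3$ and $\varepsilon>0$.*

**Theorem 3.2.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following cases.*

- *Some allocation has $\mathsf{MaxEnvy}\le1$ and $\mathsf{TotalEnvy}\le n^{\varepsilon}$.*
- *Every allocation has $\mathsf{TotalEnvy}\ge\mathsf{MaxEnvy}\ge n^{1-\varepsilon}$.*

*Consequently, for every fixed $\varepsilon\in(0,1)$, both objectives are NP-hard to approximate within $n^{1-\varepsilon}$.*

**Intuition and Challenges.** With strict rankings, emptying an interval sends its admirers to the two houses beside it, so decisions interact only locally. With ties, emptying a block sends its residents into long intervals, where they compete with the residents of distant blocks.

The difficulty is that a line offers only cumulative constraints: no prefix may receive more agents than it has houses. We arrange these constraints so that, once the right number of blocks is emptied, the contributions of earlier positions cancel. Each prefix can then test a separate clause.

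**Notations.** A *ledger* has $M$ blocks and $u$ ordered types. It consists of nonnegative integers $a_{j,e}$ and $b_e$, for $j\in[M]$ and $e\in[u]$, such that $z_j:=\sum_e a_{j,e}\ge1$ and $\sum_e b_e\ge1$. For $\Omega\subseteq[M]$ and $0\le e\le u$, define the *overflow*

$$\mathrm{ov}_e(\Omega)=\sum_{e'\le e}\Big(\sum_{j\notin\Omega}a_{j,e'}-b_{e'}\Big),\qquad \mathrm{ov}(\Omega)=\max_{0\le e\le u}\mathrm{ov}_e(\Omega)\ \ge 0 .$$

**Construction.** Fix a ledger and integers $B\ge1$ and $p\ge0$. From left to right, the axis consists of the intervals

$$Z_0,\ Z_1,\dots,Z_M,\ L_1,\dots,L_u,\ L_{u+1}.$$

For $j\in[M]$ and $e\in[u]$, we have $|Z_j|=z_j$ and $|L_e|=b_e$. The two end intervals have sizes $|Z_0|=z_0:=\sum_e b_e+M+B$ and $|L_{u+1}|=M+p$. For $0\le e\le u$, let $P_e$ be the set of all houses to the left of $L_{e+1}$. The agents are as follows.

| Agents | Number | Classes, best first |
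|---|---|---|
| anchors | $z_0$ | $Z_0$, the rest |
| residents of block $j$ with type $e$ | $a_{j,e}$ | $Z_j$, $P_e\setminus Z_j$, the rest |
| guard of block $j$ | $1$ | $Z_j$, the rest |
| padding agents | $p$ | $H$ |

This is the *plain* instance. For even $M$, the *paired* instance has an additional house, called a *hinge*, between $Z_{2x-1}$ and $Z_{2x}$ for each $x\in[M/2]$. The hinge joins the first class of the guards of these two blocks.

In both instances every upper set is an interval. Let $\eta\in\{0,M/2\}$ be the number of hinges. Then $m-n=\sum_e b_e+\eta\le z_0-B$, so **every allocation uses at least $B$ houses of $Z_0$.**

**Lemma 3.3.** *Suppose $\mathrm{ov}(\Omega)=0$. Then the plain instance has an allocation with $\mathsf{Envy}\le|\Omega|$. If $\Omega$ contains exactly one block of each pair, the paired instance has an allocation with $\mathsf{MaxEnvy}\le1$ and $\mathsf{TotalEnvy}\le M/2$.*

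*Proof.* Give $Z_0$ to the anchors. For $j\in\Omega$, give $Z_j$ to its residents, and leave the other blocks empty. Sort the remaining residents by type and seat them from left to right in $L_1,\dots,L_u$. Since $\mathrm{ov}_e(\Omega)\le0$, those of type $e$ land in $P_e$. Their first class is empty, so they are envy-free. Put everyone else in $L_{u+1}$. In the plain instance, only the guards of blocks in $\Omega$ are envious.

In the paired instance, move each guard of a block in $\Omega$ to her hinge. Now only the other $M/2$ guards are envious, and each envies just the holder of her hinge. ∎

Given an allocation, call block $j\in[M]$ *open* if at least $B$ houses of $Z_j$ are allocated.

**Lemma 3.4.** *Let $\Omega$ be the set of open blocks of an allocation. Then at least*
$$|\Omega|+\mathrm{ov}(\Omega)-(B-1)M-\eta$$
*agents envy $B$ or more agents each. In particular, in the plain instance with $B=1$, we have $\mathsf{Envy}\ge|\Omega|+\mathrm{ov}(\Omega)$.*

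*Proof.* Choose $e$ with $\mathrm{ov}_e(\Omega)=\mathrm{ov}(\Omega)$. Let $Q$ consist of the anchors, the residents and guards of open blocks, and the other residents of type at most $e$.

A member of $Q$ housed outside $P_e$ envies at least $B$ agents. If she belongs to an open block, she envies its occupants. Otherwise she envies the occupants of $Z_0$.

Put $T=z_0+\sum_{j\in\Omega}z_j+\sum_{e'\le e}b_{e'}$. Then $|Q|=T+|\Omega|+\mathrm{ov}_e(\Omega)$, while $P_e$ contains at most $T+(B-1)M+\eta$ allocated houses. Subtracting gives the claim. ∎

**The Ledger of a Formula.** Take a 3-CNF formula with variables $1,\dots,V$ and $s$ nonempty clauses, each on distinct variables. Blocks $2x-1$ and $2x$ stand for the two literals of variable $x$. The types are, in order,
$$\alpha_1,\dots,\alpha_V,\ \beta_V,\dots,\beta_1,$$
followed by two consecutive types $C',C''$ for each clause $C$.

- Each block of variable $x$ has one resident of type $\alpha_x$ and one of type $\beta_x$.
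- For each literal $\ell\in C$, block $\ell$ has one resident of type $C'$, and block $\neg\ell$ has one of type $C''$.
- All $b_e$ equal $1$, except that $b_{C'}=|C|-1$.

**Lemma 3.5.** *In this ledger, $\mathrm{ov}(\Omega)\ge2(V-|\Omega|)$. If $|\Omega|\le V$, then $\mathrm{ov}(\Omega)=0$ if and only if $\Omega$ is the set of true literals of a satisfying assignment.*

*Proof.* Let $r_x$ be the number of blocks of variable $x$ outside $\Omega$. The overflow at $\beta_1$ is $2\sum_x(r_x-1)=2(V-|\Omega|)$, which proves the inequality.

Suppose $|\Omega|\le V$ and $\mathrm{ov}(\Omega)=0$. Then $\sum_x(r_x-1)=0$. For $1\le y<V$, the overflows at $\alpha_y$ and $\beta_{y+1}$ are $\sum_{x\le y}(r_x-1)$ and $\sum_{x>y}(r_x-1)$. They are nonpositive and sum to zero, so both vanish. Hence every $r_x=1$, and $\Omega$ is the set of true literals of an assignment.

For any assignment, the false literals supply exactly one resident of each type $\alpha_x$ and $\beta_x$. They supply exactly $|C|$ residents of types $C'$ and $C''$ together. So the overflow is zero at every type other than the types $C'$. At $C'$ it equals the number of false literals of $C$ minus $(|C|-1)$, which is positive exactly when $C$ is violated. ∎

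*Proof of Theorem 3.1.* **(a)** Membership in NP is clear. Take the plain instance of the formula's ledger, with $B=1$ and $k=V$. If the formula is satisfiable, Lemmas 3.3 and 3.5 give an allocation with $\mathsf{Envy}\le V$.

Conversely, suppose $\mathsf{Envy}\le V$. Lemma 3.4 gives $|\Omega|+\mathrm{ov}(\Omega)\le V$. Together with $\mathrm{ov}(\Omega)\ge2(V-|\Omega|)$, this forces $|\Omega|=V$ and $\mathrm{ov}(\Omega)=0$. So the formula is satisfiable.

For $p=0$ there are $m_0=O(V+s)$ houses. This proves NP-hardness and the $2^{o(m)}$ bound.

For every $p$, the tie width is at most $m_0$. Choose $p$ so that $m$ is the least integer with $m\ge m_0$ and $\tau(m)\ge m_0$. Since $\tau(m)=\omega(\log m)$, we have $m=2^{o(m_0)}$. A polynomial algorithm for tie width at most $\tau(m)$ would therefore refute ETH.

**(b)** Take a Set Cover instance $F_1,\dots,F_M\subseteq[u]$ with budget $k$. Let $d_e\ge1$ be the number of sets containing $e$. After adding $k$ empty sets, we may assume $d_e\le M-k$. Define a ledger by its prefix sums:
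$$\sum_{e'\le e}a_{j,e'}=e+\mathbb 1[e\in F_j],\qquad \sum_{e'\le e}b_{e'}=(M-k)e+d_e-1\qquad(e\in[u]).$$
These sums are positive and nondecreasing in $e$, so the ledger is valid. For $e\in[u]$,
$$\mathrm{ov}_e(\Omega)=(k-|\Omega|)\,e+1-|\{j\in\Omega:e\in F_j\}|.$$

Take the plain instance with $B=1$ and $p=0$. It has $O(Mu)$ houses. A cover, enlarged to exactly $k$ sets, has overflow zero and yields $\mathsf{Envy}\le k$.

Conversely, if $\mathsf{Envy}\le k$, then $|\Omega|+\mathrm{ov}(\Omega)\le k$. An element $e$ left uncovered by $\Omega$ would give $|\Omega|+\mathrm{ov}_e(\Omega)\ge k+1$. So $\Omega$ is a cover of size at most $k$, which proves W[2]-hardness.

For the SETH bound, split the $V$ variables of a bounded-width formula evenly into $k$ groups. The elements are the clauses and one tag per group. For each assignment to a group, create a set containing the group's tag and the clauses that the assignment satisfies. A cover of size $k$ exists exactly when the formula is satisfiable.

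Our instance has $m\le2^{V/k}\mathrm{poly}(V)$ houses and is built in time $m^2\mathrm{poly}(V)$. For $k\ge3$, an $O(m^{k-\varepsilon})$ algorithm would refute SETH with $\delta=\min\{\varepsilon,1\}/k$. ∎

*Proof of Theorem 3.2.* Put $\mu=25V(V+s)$ and $B=\mu^{\lceil1/\varepsilon\rceil}$. Multiply every entry of the formula's ledger by $W=2VB$, and take the paired instance with $p=0$. Then
$$B\le n\le W(6V+9s)+4V+B\le\mu B.$$
So the reduction is polynomial, $n^\varepsilon\ge\mu\ge V$, and $B\ge n^{1-\varepsilon}$.

If the formula is satisfiable, Lemma 3.3 gives $\mathsf{MaxEnvy}\le1$ and $\mathsf{TotalEnvy}\le V\le n^\varepsilon$.

Suppose the formula is unsatisfiable and some allocation has $\mathsf{MaxEnvy}<B$. Every resident and guard of an open block must then hold a first-class house. Paired blocks $j,j'$ have $z_j+z_{j'}+2$ such agents, whose first classes cover only $z_j+z_{j'}+1$ houses. So at most one block of each pair is open, and $|\Omega|\le V$.

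By Lemma 3.5 and the scaling, $\mathrm{ov}(\Omega)\ge W$. By Lemma 3.4, at least $W-2V(B-1)-V=V>0$ agents envy $B$ or more agents. This is a contradiction.

For the last assertion, apply the gap with $\varepsilon/2$ in place of $\varepsilon$. ∎

**Remark 3.6.** Both theorems hold with unique peaks if four classes are allowed. Promote a private house of $Z_0$, $Z_j$ or $L_{u+1}$ to the top for each anchor, resident or padding agent, respectively. For a guard, promote her hinge, or any house of her block in the plain instance. Breaking ties never decreases envy. The allocations of Lemma 3.3 keep their bounds when the private houses in use go to their owners.

## 4 Restricted Domain: Matching Upper Bounds

### 4.1 Single-Peaked Preferences with Small Ties

**Theorem 4.1.** *On single-peaked instances of tie width $t$, an allocation minimizing $\mathsf{Envy}$ can be found in time $2^{O(t)}\mathrm{poly}(m)$.*

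**Overview of the Algorithm.** We represent the allocated set as a path in a graph. An agent who competes within a middle class needs a house close to the gap containing her peak, so the nodes can record her house locally. First classes may be long, and the next lemma handles them.

Consider a digraph with weighted arcs. Each node $v$ has a position $\pi(v)\in[0,m+1]$, and positions strictly increase along arcs. Some nodes are *available*. We are also given intervals $Q_1,\dots,Q_n\subseteq H$. The *value* of a path is its weight plus the largest number of these intervals that can be matched to distinct available interior nodes, each interval containing the position of its node.

**Lemma 4.2.** *A path of maximum value between given nodes at positions $0$ and $m+1$ can be found in time polynomial in $n$ and the size of the graph.*

*Proof.* Sort the intervals by right endpoint. Let $F_j(v,w)$ be the best value of a $v$–$w$ path when only the intervals $Q_i$ with $i\le j$ and $\pi(v)<\min Q_i\le\pi(w)$ may be used. Set it to $-\infty$ if there is no such path.

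Computing $F_0$ is a longest-path problem in an acyclic graph. If $Q_j$ may not be used, then $F_j(v,w)=F_{j-1}(v,w)$. Otherwise we claim that
$$F_j(v,w)=\max\Big\{F_{j-1}(v,w),\ \max_x\big(1+F_{j-1}(v,x)+F_{j-1}(x,w)\big)\Big\},$$
where $x$ ranges over the available nodes with $\pi(x)\in Q_j$ and $\pi(v)<\pi(x)<\pi(w)$.

The right side is achievable, because the two subproblems use disjoint sets of intervals and of interior nodes.

For the converse, suppose some optimal solution uses $Q_j$. Choose one that matches $Q_j$ to a node $x$ as far right as possible. Suppose an interval $Q_i$ with $\min Q_i\le\pi(x)$ were matched to the right of $x$. Since $\max Q_i\le\max Q_j$, we could swap the nodes of $Q_i$ and $Q_j$, contradicting the choice of $x$. So the solution splits at $x$ as in the recurrence. ∎

*Proof of Theorem 4.1.* Let $|S|=n$. A *gap* is an open interval $(a,b)$ between consecutive members of $S\cup\{0,m+1\}$. If the first class of agent $i$ meets $S$, then $R_i(S)$ is that class. Otherwise her first class lies in a gap $(a,b)$, and $R_i(S)=R_i(\{a,b\}\cap H)$. In that case, call her a *free* agent of the gap if this set is $H$, and a *short* agent of the gap otherwise.

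For a short agent, $R_i(S)$ is an interval formed by one middle class and an upper set inside $(a,b)$. Therefore
$$R_i(S)\cap S\subseteq W(a)\cup W(b),\qquad\text{where } W(c)=[c-t,c+t]\cap H.$$
Free agents accept any house of $S$. So $\nu(S)$ is their number plus the size of a maximum matching of the other agents.

*The graph.* A node is a triple $(c,r,\sigma)$. It has a position $c\in[0,m+1]$, a counter $r\in[0,n+1]$, and a labeling $\sigma:W(c)\to\{\bot,\mathrm{past},\mathrm{future}\}$. It is available if $c\in H$ and $\sigma(c)=\bot$.

For $a<b$ with $\{a,b\}\cap H\neq\emptyset$, there is an arc from $(a,r,\sigma)$ to $(b,r+1,\sigma')$ when two conditions hold.

1. Both labelings equal $\bot$ wherever they are defined in $(a,b)$.
2. On $W(a)\cap W(b)$ they agree, except that "future" may change to "past".

The arc *claims* a house $h\in W(a)\cup W(b)$ if $\sigma(h)$ is "future" or undefined, and $\sigma'(h)$ is "past" or undefined. Its weight is the number of free agents of $(a,b)$ plus the largest number of its short agents that can be matched to claimed houses in their sets $R_i$.

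Let $Q_1,\dots,Q_n$ be the agents' first classes. Consider the paths from a node $(0,0,\cdot)$ to a node $(m+1,n+1,\cdot)$. The interior positions of such a path form an $n$-set $S$.

*The value of the path is at most $\nu(S)$.* The nodes whose windows contain a house $h$ are consecutive on the path. Along them, the label of $h$ is either always $\bot$, or a possibly empty run of "future" followed by a possibly empty run of "past". So $h$ is claimed at most once, and a claimed house is never labeled $\bot$. In particular, it is not the position of an available node on the path.

A claimed house also belongs to $S$. Otherwise it lies in a gap $(a,b)$. Being in some window of the path, it is in $W(a)$ or $W(b)$, where condition 1 labels it $\bot$.

Finally, an agent matched within her first class is neither short nor free. So no agent and no house is counted twice.

*Some path through $S$ has value $\nu(S)$.* Fix a maximum matching for $S$. At position $c$, label a house "past" if it is matched to a short agent of a gap to the left of $c$. Label it "future" if it is matched to a short agent of a gap to the right of $c$, and $\bot$ otherwise. These nodes form a path. Each arc claims all houses used by its short agents, and each house used by an agent within her first class is the position of an available node.

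The graph has $O(mn\,3^{2t+1})$ nodes. Lemmas 4.2 and 2.1 complete the proof. ∎

### 4.2 Single-Peaked Preferences with Arbitrary Ties

Returning an envy-free allocation when one exists, and any allocation otherwise, approximates $\mathsf{MaxEnvy}$ within $n$. For $\mathsf{TotalEnvy}$ the same rule guarantees only $O(n^2)$. The next theorem shows that the exponent in Theorem 3.2 is nevertheless optimal, unless NP has quasi-polynomial algorithms. Put $\Lambda=\lceil3\log_2m\rceil$.

**Theorem 4.3.** *On single-peaked instances, for every integer $g\ge1$, $\mathsf{Envy}$ can be approximated within $(2\Lambda)^{g+1}$ in time $m^{O(g\,n^{1/g})}$. For fixed $\varepsilon\in(0,1)$, time $2^{(\log m)^{O(1/\varepsilon)}}$ suffices to approximate $\mathsf{Envy}$ within $n^\varepsilon$ and $\mathsf{TotalEnvy}$ within $n^{1+\varepsilon}$.*

**Notations.** Append sentinels $0$ and $m+1$ to every ranking as a new last class. Fix a house $p_i$ in the first class of each agent $i$, and let $N(a,b]=\{i:a<p_i\le b\}$.

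A *state* is a pair $X=(S,K)$ with $\emptyset\ne S\subseteq[0,m+1]$ and $K\subseteq N$. The agents in $K$ are allowed to be envious, and the *cost* of $X$ is $|K|$. Unions of states are taken coordinatewise. Define the *slacks*
$$s_J(X)=|S\cap J|-|\{i\notin K:R_i(S)\subseteq J\}|\quad\text{for intervals }J\subseteq H,\qquad s_*(X)=|S\cap H|-n.$$
Write $s(X)$ for the vector of all slacks. If $s(X)\ge0$, then Observation 2.2 and Lemma 2.1 give an allocation with $\mathsf{Envy}\le|K|$.

For a set $\mathcal J$ of slack indices, let
$$\Phi_{\mathcal J}(X)=\sum_{J\in\mathcal J}\max\{0,-s_J(X)\}.$$
This is an integer smaller than $m^3$.

A *piece on $(a,b)$* is a state with $\{a,b\}\subseteq S\subseteq[a,b]$ and $K\subseteq N(a,b]$. It has $|S|-1$ *gaps*. It is *sound* if $s_J\ge0$ for all intervals $J\subseteq(a,b)$.

**Lemma 4.4.** *Let $X=(S,K)$ be a piece on $(a,b)$, and let $Y=(S_Y,K_Y)$ be a state with $a,b\in S_Y$.*

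1. *The difference $s(Y\cup X)-s(Y)$ depends on $Y$ only through $S_Y\cap[a,b]$ and $K_Y\cap N(a,b]$.*
2. *If $X$ is sound, then $s(Y\cup X)\ge s(Y)$.*

*Proof.* (1) If $i\notin N(a,b]$, every upper set of $i$ that meets $S$ contains $a$ or $b$. So her contribution is unchanged. If $i\in N(a,b]$, every upper set of $i$ that leaves $[a,b]$ contains $a$ or $b$. So houses outside $[a,b]$ do not affect $R_i$.

(2) The claim is clear for $s_*$. Fix an interval $J$, and let $E$ be the set of agents counted in $s_J(Y\cup X)$ but not in $s_J(Y)$.

For $i\in E$, the set $R_i(S\cup S_Y)$ lies in $J$, while $R_i(S_Y)$ does not. So $R_i(S\cup S_Y)$ misses $S_Y$ and equals $R_i(S)$. It meets $[a,b]$ and avoids both endpoints, so it lies in $(a,b)$.

Since $E\cap K=\emptyset$, soundness and Observation 2.2 give these intervals distinct representatives in $S$. All of them lie in $(S\setminus S_Y)\cap J$. Thus $J$ gains at least $|E|$ houses. ∎

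**Lemma 4.5.** *Let $\beta\ge2$ and $g\ge0$ be integers. There is a procedure $\mathrm{Solve}_g(a,b,k,Y,\mathcal J)$, defined for $k\le n$ and $a,b\in S_Y$ with $a<b$, that runs in time $m^{O(\beta g+1)}$ and returns a sound piece $X$ on $(a,b)$ of cost at most $\Lambda(2\Lambda)^gk$. It satisfies*
$$\Phi_{\mathcal J}(Y\cup X)\le\Phi_{\mathcal J}(Y\cup O)$$
*for every sound piece $O$ on $(a,b)$ with cost at most $k$ and at most $\beta^g$ gaps.*

*Proof.* For any index set, write $\Phi(X)=\varphi(s(X))$, where $\varphi(x)=\sum_J\max\{0,-x_J\}$. For $\Delta\ge0$, the gain $\varphi(x)-\varphi(x+\Delta)$ is nonincreasing in $x$. Hence it is also subadditive in $\Delta$.

*The case $g=0$.* Here $O$ has house set $\{a,b\}$, and every piece with this house set is sound. Start with $K=\emptyset$. For $k\Lambda$ steps, add to $K$ an agent of $N(a,b]$ who lowers $\Phi_{\mathcal J}(Y\cup X)$ the most.

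Adding distinct agents raises the slacks additively. Suppose the current value exceeds $\Phi_{\mathcal J}(Y\cup O)$ by $\delta>0$. Adding all agents of $O$ would gain at least $\delta$, so one of them gains at least $\delta/k$. The final excess is therefore below $m^3e^{-\Lambda}<1$, and by integrality it is nonpositive.

*The procedure for $g\ge1$.* Enumerate all choices of $r\le\beta$, points $a=c_0<\dots<c_r=b$, and nonnegative integer budgets with $k_1+\dots+k_r\le k$. A *round* with index set $\mathcal J'$ updates a state $Z$ by
$$Z\leftarrow Z\cup\mathrm{Solve}_{g-1}(c_{l-1},c_l,k_l,Z,\mathcal J')\qquad\text{for }l=1,\dots,r.$$
For each choice, run two phases.

1. Run $\Lambda$ rounds from $(\{c_0,\dots,c_r\},\emptyset)$, where $\mathcal J'$ is the set of intervals inside $(a,b)$. Call the result $X_1$. Discard the choice if $X_1$ is not sound.
2. Run $\Lambda$ rounds from $Y\cup X_1$ with $\mathcal J'=\mathcal J$. Let $X$ be the union of $X_1$ and the pieces added in this phase.

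Return the candidate $X$ that minimizes $\Phi_{\mathcal J}(Y\cup X)$. Every candidate is sound by Lemma 4.4(2), and its cost is at most $2\Lambda\cdot\Lambda(2\Lambda)^{g-1}k$. There are $m^{O(\beta)}$ recursive calls, which gives the running time.

*Correctness.* Cut $O$ at its own houses into at most $\beta$ pieces $O_l$, each with at most $\beta^{g-1}$ gaps. Each $O_l$ is sound, because it has the same slacks as $O$ on the intervals strictly between its endpoints. Consider the choice given by these cut points and the costs of the $O_l$.

We claim that in either phase, $\Lambda$ rounds from the starting state $Z_0$ reach a value at most $\Phi(Z_0\cup O)$, where $\Phi=\Phi_{\mathcal J'}$.

Let one round lead from $Z$ to $Z'$, and put $\Delta_l=s(Z\cup O_l)-s(Z)\ge0$. By Lemma 4.4(1), adding $O_l$ at step $l$ would raise the slacks by exactly $\Delta_l$. Likewise, $s(Z\cup O)=s(Z)+\sum_l\Delta_l$. The recursive call at step $l$ does at least as well as $O_l$, and slacks only increase during the round. Therefore
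$$\begin{aligned}\Phi(Z)-\Phi(Z')&\ge\sum_l\big[\varphi(s(Z'))-\varphi(s(Z')+\Delta_l)\big]\\&\ge\varphi(s(Z'))-\varphi\Big(s(Z')+\sum_l\Delta_l\Big)\ \ge\ \Phi(Z')-\Phi(Z\cup O).\end{aligned}$$
Lemma 4.4(2) also gives $\Phi(Z\cup O)\le\Phi(Z_0\cup O)$. So each round at least halves the excess over $\Phi(Z_0\cup O)$. The claim follows by integrality.

In the first phase, $Z_0\cup O=O$ has value zero, so $X_1$ is sound. In the second phase we obtain
$$\Phi_{\mathcal J}(Y\cup X)\le\Phi_{\mathcal J}(Y\cup X_1\cup O)\le\Phi_{\mathcal J}(Y\cup O).$$
Some candidate always survives, since $O=(\{a,b\},\emptyset)$ is sound. ∎

*Proof of Theorem 4.3.* Take $\beta=\lceil(n+1)^{1/g}\rceil$. For $k=0,1,\dots,n$, call
$$\mathrm{Solve}_g\big(0,\,m+1,\,k,\,(\{0,m+1\},\emptyset),\,\{*\}\big),$$
and stop at the first output with $s_*\ge0$.

An optimal allocation, together with its envious agents and the sentinels, is a sound piece with $n+1$ gaps and $s_*=0$. So we stop no later than when $k$ equals the optimum. The output has nonnegative slacks and cost at most $(2\Lambda)^{g+1}k$, as required.

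For the second statement, put $x=\varepsilon\log n/\log(2\Lambda)$. If $x<2$, then $n<(2\Lambda)^{2/\varepsilon}$, and Observation 2.3 solves the instance exactly within the stated time. Otherwise take $g=\lfloor x\rfloor-1\ge x/3$. The ratio is at most $n^\varepsilon$, and $n^{1/g}\le(2\Lambda)^{3/\varepsilon}$. The bound for total envy follows because $\mathsf{Envy}\le\mathsf{TotalEnvy}\le n\cdot\mathsf{Envy}$ for every allocation. ∎

### 4.3 Single-Dipped Preferences

**Theorem 4.6.** *On single-dipped instances with arbitrary ties, $\mathsf{Envy}$ can be minimized in polynomial time.*

*Proof.* The union of a prefix and a suffix meets $S$ exactly when it contains $\min S$ or $\max S$. So replacing $S$ by $[\min S,\max S]$ preserves every $R_i(S)$ and cannot decrease $\nu$. By Lemma 2.1, it suffices to compute $\nu$ on the $O(m^2)$ intervals with at least $n$ houses. ∎

### 4.4 Fairness and Efficiency

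**Theorem 4.7.** *On single-peaked or single-dipped instances with arbitrary ties, one can decide in polynomial time whether some allocation is both Pareto optimal and of minimum $\mathsf{Envy}$.*

*Proof.* In a Pareto optimal allocation, every envy-free agent holds a first-class house. Otherwise her first class would be unallocated and she could move there. So at most $\nu(H)$ agents are envy-free. This bound is attained by completing a maximum matching for $H$ and applying Pareto improvements.

The answer is thus negative exactly when $\nu(S)>\nu(H)$ for some $S$ with $|S|\ge n$. For single-dipped instances, Theorem 4.6 decides this.

For a single-peaked instance, let $D_1,\dots,D_r$ be the maximal intervals of $H\setminus S$. We show that
$$\nu(S)-\nu(H)\le\sum_l\big(\nu(H\setminus D_l)-\nu(H)\big).\tag{1}$$
It then suffices to test the sets $H\setminus D$ for intervals $D$ with $|D|\le m-n$.

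For an indexed family of intervals, let $\rho$ be the largest number of its members that have distinct representatives in $H$. This is the rank function of a transversal matroid, so it is submodular.

Let $\mathcal Q$ be the family of first classes. Let $\mathcal E_l$ contain the singletons of $D_l$ and, for each agent $i$ whose first class lies in $D_l$, the interval $R_i(H\setminus D_l)=R_i(S)$. Then
$$\rho(\mathcal Q\cup\mathcal E_1\cup\dots\cup\mathcal E_r)=|H\setminus S|+\nu(S).$$
Indeed, the singletons can use all houses outside $S$, and the members that meet $S$ are exactly the sets $R_i(S)$, one per agent.

In the same way, $\rho(\mathcal Q\cup\mathcal E_l)=|D_l|+\nu(H\setminus D_l)$ and $\rho(\mathcal Q)=\nu(H)$. By submodularity, the gain from adding all $\mathcal E_l$ to $\mathcal Q$ is at most the sum of their separate gains. This is (1). ∎

## 5 Refining Fairness: A Parameterized Lower Bound

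In the refinement problem of HRS, we are given an allocation $\hat A$ and integers $k$ and $q$. We ask for an allocation $A$ that moves at most $q$ agents and has $\mathsf{Envy}(A)\le\mathsf{Envy}(\hat A)-k$. Without the bound on moves, this problem is polynomial for strict single-peaked rankings.

**Theorem 5.1.** *The refinement problem is NP-hard and W[1]-hard in $q+k$, even when agents and houses are points on a line and each agent ranks all houses strictly by distance.*

*Proof.* Take a Multicolored Clique instance with $\kappa\ge6$ colors, in which every edge joins different colors. Set
$$q=\kappa(\kappa-1),\qquad \gamma=\frac32-\frac1{\kappa-1},\qquad k=\gamma q=\frac{3q}2-\kappa.$$
Place clusters of length at most $1$ on the line, at least $10$ apart. From left to right, they are as follows.

- **One cluster per vertex $v$.** Its house at offset $0$ is held by a *keeper*, whose ideal point is at offset $1$. It also has $\kappa-1$ empty houses at distinct offsets in $(0,1]$, one for each color other than that of $v$.
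- **$q+1$ buffer clusters.** Each has one house, held by an agent whose ideal point is that house.
- **One cluster per edge $uv$.** Its house at offset $0$ is held by a *watcher*, whose ideal point is at offset $1$. Its houses at offsets $\frac12$ and $1$ are held by the *commuters* $(u,v)$ and $(v,u)$. The ideal point of $(u,v)$ is the empty house in the cluster of $u$ for the color of $v$, and symmetrically for $(v,u)$.

Shift all ideal points slightly to remove ties. This defines the instance and $\hat A$. Keepers and buffer agents are envy-free, while watchers and commuters are envious.

Given a multicolored clique, move the $q$ commuters of its edges to their ideal houses, which are distinct. These commuters and $q/2$ watchers become envy-free, and only $\kappa$ keepers become envious. So $\mathsf{Envy}$ drops by $k$.

Conversely, suppose $A$ lowers $\mathsf{Envy}$ by at least $k$. Say it moves $s$ commuters, $y$ watchers and $w$ other agents, where $s+y+w\le q$. Let $x$ count the envy-free commuters, $f$ the unmoved envy-free watchers, and $z$ the unmoved envious keepers.

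Some buffer house stays allocated. Hence every envy-free commuter has moved to a vertex or buffer cluster, and $x\le s$.

A vertex or buffer cluster whose original occupant moved holds at most $\kappa$ commuters. Any other such cluster holding a commuter has an unmoved envious keeper and holds at most $\kappa-1$ commuters. Thus $x\le(\kappa-1)z+\kappa w$.

An unmoved watcher is envy-free only if both commuters of her edge have moved, so $f\le s/2$. Combining these bounds,
$$\gamma q\ \le\ x+y+f-z\ \le\ \gamma s+y+\frac{\kappa}{\kappa-1}\,w.$$
For $\kappa\ge6$ we have $\gamma>\kappa/(\kappa-1)>1$. This forces $y=w=0$ and $s=q$, with equality throughout. Consequently $x=q$, $f=q/2$ and $z=\kappa$.

So the moved agents are exactly the commuters of $\binom\kappa2$ edges, and all of them are envy-free. No keeper moved, so each moved commuter $(u,v)$ must live in the cluster of $u$, whose keeper is then envious. These $\binom\kappa2$ edges therefore span at most $z=\kappa$ vertices and form a clique. ∎

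## 6 Conclusion

Polynomial-time minimization of the number of envious agents on a single-peaked axis extends to arbitrary first and last classes and to middle classes of logarithmic size. Under ETH it extends to no superlogarithmic bound on that size. With unbounded ties, maximum and total envy are NP-hard to approximate within $n^{1-\varepsilon}$, whereas single-dipped minimization of $\mathsf{Envy}$ and the Pareto compatibility test remain polynomial.

We have not determined the best approximation ratio for $\mathsf{Envy}$ on single-peaked instances with ties. It would be interesting to know whether it has an approximation scheme, and whether the ratios $n^{\varepsilon}$ and $n^{1+\varepsilon}$ of Theorem 4.3 can be reached in polynomial time.
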